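# Proportional asymptotics of optimal survival prediction without an index model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of right-censored survival times from $p$ standard Gaussian covariates, when the number of subjects $n$ is proportional to $p$ and censoring is independent of covariates and failure time. We assume neither proportional hazards nor an index model. Subject to a second moment bound and to continuity in mean in time and in the length of the covariate vector, the failure density may depend on the direction of that vector in any measurable way.

We prove that the optimal logarithmic loss of rotation equivariant procedures, including those designed with knowledge of the true law, is given by a replica symmetric variational formula. The formula also determines the optimal integrated Brier score, up to an arbitrarily small relative change of $n$. With the same allowance, a single Bayesian piecewise exponential rule attains this score without knowing the true law. The rule is not claimed to be computationally efficient. The main tool is a regularity lemma: after averaging over a set of rotations of measure $e^{-O(p)}$, every bounded function on the sphere behaves like a Lipschitz function of a bounded number of linear predictors.

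## 1 INTRODUCTION

Survival models are often fitted with a number of covariates $p$ comparable to the number of subjects $n$. Their coefficients then cannot be estimated consistently, but their predictive performance can be computed when the covariates are Gaussian. For the Cox model this has been done with the replica method [2, 3], and with the Convex Gaussian Min-Max theorem under an additional convergence hypothesis [4].

Massa [1] gave a rigorous analysis of the ridge penalized piecewise exponential model, for failure times that depend on one linear predictor $\mathbf X'\boldsymbol\beta_0$. In his experiments the gain over the model without covariates becomes small as $p/n$ grows. This raises two questions. How well could any method predict? And what happens if no linear predictor describes the data?

Exact answers to the first question are known for specific families of targets. These include linear regression [5], single index models with a known link [6], and models with a fixed number of indices under regularity hypotheses [7]. Wide neural networks with random weights reduce to noisy single index models, as conjectured in [8] and proved in [9]. Estimation of an unknown link in a single index model is studied in [10]. For general targets, the results we know concern classes of algorithms, such as kernel methods [11] or noisy gradient descent [12].

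In this manuscript we answer both questions for rotation equivariant procedures. This class contains the estimator of [1], rotation invariant kernel methods, and fully connected networks trained by gradient descent from an isotropic initialization. It excludes methods that use a preferred basis, such as the lasso. We keep the standard Gaussian design and independent censoring of [1], and we replace its index model by the moment and continuity conditions (2) below. To our knowledge, an exact formula for optimal prediction in the proportional regime has not previously been obtained without structural assumptions on the target.

The manuscript is organized as follows. Section 2 gives the setting and Section 3 the results. Section 4 outlines the proof and states the regularity lemma. Section 5 works out an example, and Section 6 concludes. The appendices contain the complete proofs.

## 2 SETTING

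Throughout, $p/n\to\zeta\in(0,\infty)$. Subjects are independent copies of

$$\mathbf X\sim\mathcal N(0,I_p),\qquad Y|\mathbf X\sim f_0(\cdot|\mathbf X),\qquad O=(T,\Delta)=\big(\min\{Y,C\},\mathbf 1[Y\le C]\big),\tag{1}$$

and we observe $(\mathbf X,O)$. The study ends at time 1. The censoring time $C\in[0,1]$ is independent of $(\mathbf X,Y)$ and has a fixed law with $P[C=1]>0$. We write $S_0(t|x)=1-\int_0^tf_0(s|x)\,ds$.

Divide $[0,1]$ into $2^m$ equal intervals, and divide the range of $\|\mathbf X\|$ into $2^m$ equiprobable intervals, called shells. Let $f_0^{(m)}(t|x)$ be the average of $f_0$ over the interval of $t$ and the shell of $\|x\|$, at fixed direction $x/\|x\|$. Fix $B<\infty$ and any sequence $\epsilon_m\to0$. The class $\mathcal F_p$ consists of all measurable $f_0$ such that

$$\mathbb E\int_0^1f_0(t|\mathbf X)^2dt\le B,\qquad \mathbb E\int_0^1\big|f_0-f_0^{(m)}\big|(t|\mathbf X)\,dt\le\epsilon_m\quad\text{for all }m.\tag{2}$$

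No smoothness is required in the $p-1$ angular variables. Given the first condition, the second holds for a suitable sequence whenever $\mathbb E\int(|\partial_tf_0|+|\partial_{\|x\|}f_0|)dt$ is bounded. To see this, use the one-dimensional Poincaré inequality in time and on the central shells, and Cauchy–Schwarz on the extreme shells. In particular, Cox models with bounded $\|\boldsymbol\beta_0\|$ and a $C^1$ base hazard rate are covered.

The outcome has density

$$K(o|x)=f_0(t|x)^\Delta S_0(t|x)^{1-\Delta}$$

with respect to the measure $\nu$ given by $\nu(dt,1)=P[C\ge t]dt$ and $\nu(dt,0)=P[C\in dt]$. As in [1], a predicted survival curve $\hat S$ is scored by the ideal integrated Brier score

$$\mathrm{IBS}(\hat S)=\mathbb E\int_0^1\big(\hat S(t|\mathbf X)-S_0(t|\mathbf X)\big)^2dt,$$

where we average over the training data and a new $\mathbf X$.

A procedure is *equivariant* if its prediction is unchanged, in law, when the same rotation is applied to all training and test covariates. Let $\mathrm{IBS}^\star_n$ be the smallest score at $f_0$ of an equivariant procedure with $n$ subjects. The procedure may be designed for this particular $f_0$.

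There is an equivalent Bayesian description. Draw $R$ from the Haar measure on $SO(p)$, and generate $O_i\sim K(\cdot|R\mathbf X_i)$. An equivariant procedure has the same risk for every $R$, and the posterior mean of $S_0(t|R\mathbf X)$ is equivariant. Hence $\mathrm{IBS}_n^\star$ is both the Bayes risk and the minimax risk of an oracle who knows $f_0$ up to rotation. Likewise,

$$\mathfrak L_n=-\frac1n\,\mathbb E\log\int\prod_{i=1}^nK(O_i|\tilde R\mathbf X_i)\,d\tilde R\tag{3}$$

is the optimal average logarithmic loss when each subject is predicted from the preceding ones.

## 3 TECHNICAL RESULTS

The surrogate problem involves a single subject whose covariates are partly hidden.

**Definition 1 (Surrogate predictor).** Let $q$ be a symmetric $p\times p$ matrix with $0\preceq q\prec I$. Take independent $\mathbf U\sim\mathcal N(0,q)$, $\mathbf N\sim\mathcal N(0,I-q)$ and $\rho\sim\chi_p$. Put $\mathbf G=\mathbf U+\mathbf N$ and $\mathbf X=\rho\,\mathbf G/\|\mathbf G\|$, and define

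$$K_q(o)=\mathbb E[K(o|\mathbf X)\,|\,\mathbf U,\rho],\qquad \mathcal B(q)=\mathbb E\int_0^1\mathrm{Var}\big(S_0(t|\mathbf X)\,|\,\mathbf U,\rho\big)dt.$$

For a random density $\pi$, let $\mathcal E(\pi)=-\mathbb E\int\pi\log\pi\,d\nu$. The surrogate objective is

$$\mathcal L(q)=\mathcal E(K_q)+\zeta\varphi(q),\qquad \varphi(q)=-\tfrac12\log\det(I-q)-\tfrac12\operatorname{tr}q.\tag{4}$$

In Theorems 1–3 we assume (1) and (2), and every $o(1)$ is uniform over $f_0\in\mathcal F_p$.

**Theorem 1 (REPLICA SYMMETRIC FORMULA).**

$$\mathfrak L_n=\min_{0\preceq q\prec I}\mathcal L(q)+o(1).$$

Moreover, for every $\epsilon>0$, the minimum is attained within $\epsilon$ by a matrix whose rank is bounded independently of $p$ and $f_0$.

Thus the variational problem selects a bounded number of linear predictors, although the model contains none.

**Theorem 2 (OPTIMAL BRIER SCORE).** For $\delta\in(0,1)$, let $\mathcal B_\delta=\inf\{\mathcal B(q):\mathcal L(q)\le\min\mathcal L+\delta^2\}$. There is a constant $\kappa$, depending only on $P[C=1]$, such that

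$$\mathrm{IBS}^\star_{\lfloor(1+\delta)n\rfloor}-\kappa\sqrt\delta-o(1)\ \le\ \mathcal B_\delta\ \le\ \mathrm{IBS}^\star_n+o(1).\tag{5}$$

In particular, consider a sequence of models for which $\mathcal B(q_p)\to b$ whenever $\mathcal L(q_p)-\min\mathcal L\to0$. Then $\mathrm{IBS}^\star_n\to b$.

The change of sample size in (5) accommodates jumps of the learning curve, which occur already in single index models [6].

We now define a rule that uses neither $f_0$, nor the constants in (2), nor the law of $C$.

**Definition 2 (Piecewise exponential model of order $m$).** Partition $\mathbb R^m$ into the dyadic cubes of side $2^{-m}$ in $[-m,m)^m$ and one outer cell. The model with parameters $(m,\boldsymbol\omega,R)$ has hazard rate $\exp(\omega_{abj})$ when $t$ is in interval $a$, $\|x\|$ is in shell $b$, and the first $m$ coordinates of $Rx$ are in cell $j$.

Give $m\le p$ prior weight proportional to $2^{-m}$. Take the $\omega_{abj}$ independent standard normal and $R$ Haar distributed. Let $\hat S_i$ be the posterior mean of the survival curve given the first $i$ subjects. Let $\hat S^\delta$ be the average of $\hat S_i$ over $\lfloor(1-\delta)n\rfloor\le i<n$.

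**Theorem 3 (ONE RULE MATCHES EVERY ORACLE).** For every $\delta\in(0,1)$,

$$\mathrm{IBS}(\hat S^\delta)\le\mathrm{IBS}^\star_{\lfloor(1-\delta)n\rfloor}+o(1).$$

Knowing the entire regression function up to rotation is therefore worth less than any fixed fraction of the sample.

## 4 SKETCH OF THE PROOF OF MAIN THEOREM 1

For a probability measure $\mu$ on $SO(p)$, let $\mathrm{KL}(\mu)$ be its relative entropy with respect to Haar measure. Define

$$\mathcal A_\mu f(x)=\int f(Rx)\,\mu(dR),\qquad \|f\|_{(c)}=\sup_{\mathrm{KL}(\mu)\le cp}\|\mathcal A_\mu f\|_1\le\|f\|_1.$$

The oracle predicts with $\mathcal A_\mu K$, where $\mu$ is the posterior. Each subject carries a bounded amount of information, so $\mathrm{KL}(\mu)=O(p)$. Hence the oracle sees $K$ only through the seminorms $\|\cdot\|_{(c)}$.

Let $\mathbb S$ be the sphere of radius $\sqrt p$ with its uniform probability measure.

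**Theorem 4 (REGULARITY LEMMA FOR ROTATIONS).** Given $N,c,\epsilon$, there are $k,L,p_0$ with the following property. Let $p\ge p_0$, let $\mathcal C\subset[0,1]^N$ be compact and convex, and let $f:\mathbb S\to\mathcal C$ be measurable. Then there are a $p\times k$ matrix $V$ with orthonormal columns and an $L$-Lipschitz map $g:\mathbb R^k\to\mathcal C$ such that, for every component $i$,

$$\|f^i-g^i(V'\cdot)\|_{(c)}\le\epsilon,\qquad \|g^i(V'\cdot)\|_2\le\|f^i\|_2+\epsilon.$$

The statement is in the spirit of the weak regularity lemma for matrices [13]. Extracting the influential directions of a smoothed function is familiar from property testing [14]. The difficulty here is that $f$ is not smooth, and concentration on $SO(p)$ does not control harmonics of high degree.

We handle these harmonics with great circles. A random great circle and its image under $R\sim\mu$ have bounded mutual information. On two independent circles, a rapidly oscillating function is very unlikely to correlate with a given test function. It therefore cannot correlate with it on the two coupled circles either. The details are in Appendix A.

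By Theorem 4, every $f_0\in\mathcal F_p$ is close in $\|\cdot\|_{(c)}$ to a rotation of one of finitely many piecewise exponential models. Both sides of Theorem 1 are continuous in these seminorms (Appendix B).

It remains to prove the formula for finitely many indices. We need it for a Haar prior and a discontinuous likelihood, with no concavity of $q\mapsto\mathcal E(K_q)$, so we prove it in Appendix C. We follow the Hamilton–Jacobi approach of [17, 18]. The joint convexity used in [18] is not available to us, and we replace it by a Gronwall argument along a characteristic. Appendix D assembles the proofs.

## 5 EXAMPLE: MANY WEAK INTERACTIONS

Consider the hazard rate $\lambda_0(t)\exp(\theta x_1+x'Ax)$, where $\theta$ and $\lambda_0\in C^1[0,1]$ are fixed. The matrix $A$ is symmetric, with

$$\operatorname{tr}A=0,\qquad\|A\|_{\rm op}\to0,\qquad2\|A\|_F^2\to\sigma^2.$$

For a scalar $q\in[0,1)$, consider also a subject with hazard rate

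$$\lambda_0(t)\exp\Big(\theta U+\sqrt{\theta^2(1-q)+\sigma^2}\,Z\Big),$$

where $U\sim\mathcal N(0,q)$ is observed and $Z\sim\mathcal N(0,1)$ is an independent unobserved frailty. Let $h(q)$ be the entropy of this subject's outcome given $U$, relative to $\nu$. Let $b(q)$ be the expected integrated variance of the subject's survival curve given $U$.

**Corollary 1 (WEAK INTERACTIONS ACT AS FRAILTY).** In this model, $\mathfrak L_n\to\min_{q\in[0,1)}\{h(q)+\zeta\varphi(q)\}$. For all but countably many $\zeta$, the minimizer $q_\star$ is unique and $\mathrm{IBS}_n^\star\to b(q_\star)$.

*Proof.* Each exponential moment of $\theta X_1+\mathbf X'A\mathbf X$ is bounded for large $p$, so the derivative criterion after (2) applies.

First let $q$ have bounded rank, and let $P$ project orthogonally to its range and to $e_1$. Since $\rho/\|\mathbf G\|\to1$ and $\|A\|_{\rm op}\to0$,

$$\theta X_1+\mathbf X'A\mathbf X=\theta G_1+\mathbf G'PAP\mathbf G+o_P(1).$$

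The last quadratic form is independent of $(G_1,\mathbf U,\rho)$ and converges in law to $\mathcal N(0,\sigma^2)$. Hence $\mathcal E(K_q)=h(q_{11})+o(1)$ and $\mathcal B(q)=b(q_{11})+o(1)$.

By Lemma 3(i) and (7) below, both relations extend uniformly to all $q$ with bounded $\varphi(q)$. Also $\varphi(q)\ge\varphi(q_{11})$, with equality for $q=q_{11}e_1e_1'$. Theorems 1 and 2 now give the limits.

The scalar minimum is concave in $\zeta$. Wherever it is differentiable, its derivative equals $\varphi(q_\star)$, which determines $q_\star$. ∎

## 6 CONCLUSION

Under (1) and (2), everything that an equivariant procedure can learn from proportionally many subjects is captured, to any fixed accuracy, by a bounded number of linear predictors and the length of the covariate vector. The optimal performance is governed by (4), and piecewise exponential models suffice to attain it.

The results are asymptotic and give no useful rate. The rule of Theorem 3 integrates over rotations, and we make no claim about its running time; computational gaps are expected already for finitely many indices [7]. Extensions to designs that are not rotation invariant, and to covariate dependent censoring, are not treated here.

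## A PROOF OF THE REGULARITY LEMMA

Assume $p\ge4$. The first lemma is an instance of the entropy inequalities of [15, 16], and we include its heat flow proof.

**Lemma 1 (TWO DIRECTIONS CARRY BOUNDED INFORMATION).** Let $R\sim\mu$ with $\mathrm{KL}(\mu)\le cp$. Let $E$ be an independent, uniformly distributed orthonormal pair of vectors. Then $I(E;RE)\le6c$.

*Proof.* Let $\partial_{ij}$ generate right multiplication by rotations of the $(i,j)$ plane. Let $w_t$ be the density of $\mu$ evolved by the heat semigroup of $\sum_{i<j}\partial_{ij}^2$. Then

$$\mathrm{KL}(\mu)=\int_0^\infty J(w_t)\,dt,\qquad J(w)=\sum_{i<j}\int\frac{(\partial_{ij}w)^2}{w}.$$

For $a\le\lfloor p/2\rfloor$, let $H_a$ be the subgroup fixing $e_{2a-1}$ and $e_{2a}$. Let $w^a$ be the average of $w$ over right multiplication by $H_a$. This is the marginal density of the corresponding two columns, and the averaging commutes with the heat flow.

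Let $J_a$ be the part of $J$ for which $\{i,j\}$ meets $\{2a-1,2a\}$. The corresponding generators span the orthogonal complement of the Lie algebra of $H_a$, so $J_a$ is invariant under right multiplication by $H_a$. It is also convex. Therefore $J(w^a)=J_a(w^a)\le J_a(w)$.

Each $\{i,j\}$ meets at most two of the pairs, so $\sum_aJ(w_t^a)\le2J(w_t)$. Integrating over $t$ shows that the relative entropies of the $\lfloor p/2\rfloor$ pairs of columns sum to at most $2cp$. This holds in every orthonormal basis. Averaging over a uniform basis, and noting that $RE$ is uniform, gives $\lfloor p/2\rfloor I(E;RE)\le2cp$. ∎

Let $P_s$ be the heat semigroup on $\mathbb S$. It multiplies harmonics of degree $d$ by $e^{-s\lambda_d}$, where $\lambda_d=d(d+p-2)/p\in[d/2,d^2]$.

**Proposition 1 (HIGH FREQUENCIES ARE INVISIBLE).** For every $c$, $\|f-P_sf\|_{(c)}\to0$ as $s\to0$, uniformly over $p\ge4$ and measurable $f:\mathbb S\to[0,1]$.

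*Proof.* Put $u=f-P_sf$, so that $|u|\le1$. Fix $\mu$ with $\mathrm{KL}(\mu)\le cp$, and let $\chi=\operatorname{sign}\mathcal A_\mu u$. For an orthonormal pair $E=(e,\tilde e)$, write $E_\theta=\sqrt p\,(e\cos\theta+\tilde e\sin\theta)$. Define

$$\Gamma(E,\tilde E)=\frac1{2\pi}\int_0^{2\pi}\chi(E_\theta)\,u(\tilde E_\theta)\,d\theta.$$

Then $|\Gamma|\le1$ and $\|\mathcal A_\mu u\|_1=\mathbb E\,\Gamma(E,RE)$.

Let $u_d$ be the harmonic components of $u$. The Funk–Hecke formula gives

$$\mathbb E\,u(E_0)u(E_\theta)=\sum_d\|u_d\|_2^2\,Q_d(\cos\theta),$$

where $Q_d$ is the Gegenbauer polynomial normalized by $Q_d(1)=1$. Laplace's integral formula reads $Q_d(\cos\theta)=\mathbb E(\cos\theta+i\xi\sin\theta)^d$, where $\xi$ is symmetric and $\xi^2\sim\mathrm{Beta}(\frac12,\frac{p-2}2)$. Hence

$$\frac1{2\pi}\int|Q_d(\cos\theta)|\,d\theta\le\frac1{2\pi}\int\mathbb E\big(1-(1-\xi^2)\sin^2\theta\big)^{d/2}d\theta\le a_d.$$

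Here $a_d$ is the middle expression at $p=4$, and we used that $\xi^2$ is stochastically decreasing in $p$. By dominated convergence, $a_d\to0$.

Since $\|u_d\|_2\le\min(1,sd^2)\|f_d\|_2$, for independent uniform $E,\tilde E$ we obtain

$$\mathbb E\,\Gamma(E,\tilde E)^2\le\sum_da_d\|u_d\|_2^2\le\sup_d a_d\min(1,sd^2)^2=:\eta(s),$$

and $\eta(s)\to0$ as $s\to0$.

For any event $\Omega$ and probability measures $P,Q$, one has $P(\Omega)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(\Omega))$. Apply this to $\{|\Gamma|>\epsilon\}$, with $P$ the law of $(E,RE)$ and $Q$ the product law. By Lemma 1, whenever $\eta(s)<\epsilon^2$,

$$\|\mathcal A_\mu u\|_1\le\epsilon+\frac{6c+\log2}{\log(\epsilon^2/\eta(s))}.$$

Let $s\to0$ and then $\epsilon\to0$. ∎

**Proof of Theorem 4.** By Proposition 1, choose $s$ such that $\|f^i-P_sf^i\|_{(c)}\le\epsilon/4$. Choose $D$ with $e^{-sD/2}\le\epsilon/4$, and let $v^i$ be the part of $P_sf^i$ of degree at most $D$.

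*Choice of the subspace.* Identify each component of $v^i$ of degree $d\ge1$ with a traceless symmetric tensor $\tau^i_d$. Scale the identification so that it is an isometry. View $\tau_d^i$ as a $p\times p^{d-1}$ matrix and put $M=\sum_{i,d}\tau_d^i(\tau_d^i)'$. Then $\operatorname{tr}M\le N$.

Let $V$ consist of $k$ leading eigenvectors of $M$. Let $H\cong SO(p-k)$ be the subgroup fixing them, and let $\Pi$ denote averaging over $H$. For $A$ in the Lie algebra of $H$, the derivative of $\tau_d^i$ along $e^{tA}$ is a sum of $d$ terms, each of norm $\|A\tau_d^i\|_F$. Moreover,

$$\sum_d\|A\tau^i_d\|_F^2\le\operatorname{tr}(AMA')\le\frac Nk\|A\|_F^2.$$

So the map $Q\mapsto v^i\circ Q$ from $H$ to $L^2(\mathbb S)$ is $D\sqrt{N/k}$-Lipschitz.

*The other directions are invisible.* Fix $|\chi|\le1$ and put $F(R)=\langle\chi,(v^i-\Pi v^i)\circ R\rangle$. For each $R$, the function $Q\mapsto F(QR)$ has mean zero on $H$ and the Lipschitz constant just found. The logarithmic Sobolev constant of $SO(j)$ is $O(1/j)$ [20, Ch. 5]. Apply Herbst's argument on $H$ and then average over $R$. For large $p$ this gives

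$$\log\int e^{\lambda F}dR\le\kappa_0\frac{\lambda^2D^2N}{kp},$$

with $\kappa_0$ absolute. The entropy inequality $\lambda\int F\,d\mu\le\mathrm{KL}(\mu)+\log\int e^{\lambda F}dR$, optimized over $\lambda>0$, yields

$$\|v^i-\Pi v^i\|_{(c)}\le2D\sqrt{\kappa_0cN/k}.$$

Choose $k$ so that this is at most $\epsilon/4$. Then $\|f^i-\Pi P_sf^i\|_{(c)}\le3\epsilon/4$.

*The Lipschitz map.* The function $\Pi P_sf$ takes values in $\mathcal C$ and depends only on $V'x$. Its components have $L^2$ norms no larger than those of $f$. They are $(2s)^{-1/2}$-Lipschitz, by the reverse Poincaré inequality in nonnegative curvature [19, Sec. 4.7].

As functions of $z=V'x$, the components are therefore $2(2s)^{-1/2}$-Lipschitz on the ball $\|z\|\le\sqrt p/2$. Define $g$ by composing with the nearest point projection onto this ball. This changes the function only on a set of measure at most $4k/p$, and both assertions follow for large $p$. ∎

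## B REDUCTION TO FINITELY MANY MODELS

A *kernel* is a probability density $K(o|x)$ with respect to a fixed finite measure $\nu$, whose $L^2$ norm is bounded by a fixed constant. Norms integrate over both $o$ and $\mathbf X$. Definitions (3) and (4) apply to any kernel. In this appendix, implied constants depend only on the $L^2$ bound, $\nu$ and $\zeta$, unless stated otherwise.

Since $S_0$ is an integral of $f_0$, survival kernels satisfy

$$\|K-\bar K\|_{(c)}\le2\|f_0-\bar f\|_{(c)}.\tag{6}$$

We will also use the inequality $|a\log a-b\log b|=O(|a-b|^{1/2}(1+a+b))$. By Cauchy–Schwarz, random densities that are bounded in $L^2$ satisfy

$$\mathcal E(\pi)=O(1),\qquad|\mathcal E(\pi)-\mathcal E(\bar\pi)|=O\big(\|\pi-\bar\pi\|_1^{1/2}\big).\tag{7}$$

**Proposition 2 (A FINITE LIST SUFFICES).** For every $c$ and every sufficiently small $\epsilon$, there is a finite list of pairs $(m,\boldsymbol\omega)$ with the following property. For large $p$ and every $f_0\in\mathcal F_p$, some pair in the list and some rotation give a kernel $\bar K$ with

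$$\|K-\bar K\|_{(c)}=O(\epsilon),\qquad\|\bar K\|_2=O(1),\qquad\epsilon^2\le\bar K\le\epsilon^{-2}.$$

*Proof.* Choose $m_0$ with $\epsilon_{m_0}\le\epsilon$. Replacing $f_0$ by $\min(f_0^{(m_0)},B/\epsilon)$ costs at most $2\epsilon$ in $L^1$. The result is a map from $\mathbb S$ into the convex set

$$\Big\{(v_{ab}):0\le v_{ab}\le B/\epsilon,\quad 2^{-m_0}\textstyle\sum_av_{ab}\le1\text{ for every }b\Big\}.$$

After rescaling, Theorem 4 replaces it by a Lipschitz map $g(\sqrt p\,V'x/\|x\|)$ into the same set. This costs $\epsilon$ in $\|\cdot\|_{(c)}$ and keeps the $L^2$ norm $O(1)$. Replacing the argument by $V'x$ costs $o(1)$ in $L^2$.

Next replace $g$ by $(1-\epsilon)g+\epsilon/2$. The density and the survival function are now at least $\epsilon/2$ on $[0,1]$. On each time interval and shell, the log hazard is therefore bounded and Lipschitz in $(t,V'x)$, with constants independent of $p$ and $f_0$.

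Take $m\ge\max(k,m_0)$ large, and a rotation whose first $k$ rows are $V'$. Freeze the log hazard on each cell of Definition 2, using $V'x=0$ on the outer cell, and round its values to a fine finite grid. The resulting $L^2$ error can be made smaller than $\epsilon$, while the pointwise bounds change by at most a factor two. Now apply (6). ∎

**Lemma 2 (REPLACING ONE SUBJECT AT A TIME).** Let $K,\bar K$ be kernels, and put $\gamma=\|K-\bar K\|_{(c)}+1/c$. Then

$$|\mathfrak L_n(K)-\mathfrak L_n(\bar K)|=O(\sqrt\gamma).$$

Let $P_n,\bar P_n$ be the laws of the data under a Haar rotation. If $\epsilon^2\le\bar K\le\epsilon^{-2}$, then also

$$n^{-1}\mathrm{KL}(P_n\|\bar P_n)=O\big(\sqrt\gamma+\gamma\log(1/\epsilon)\big).$$

*Proof.* Change the subjects' kernels from $K$ to $\bar K$ one at a time. At a given step, let $\mu$ be the true posterior of $R$ given the other $n-1$ subjects.

The outcomes are conditionally independent. By Jensen's inequality, each carries information at most $\log(|\nu|\,\|K\|_2^2)$ or $\log(|\nu|\,\|\bar K\|_2^2)$, where $|\nu|$ is the total mass. Thus $\mathbb E\,\mathrm{KL}(\mu)=O(p)$, and Markov's inequality gives

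$$\mathbb E\|\mathcal A_\mu(K-\bar K)\|_1=O(\gamma).\tag{8}$$

By the chain rule, this step changes the entropy of the outcomes given the covariates by $\mathcal E(\mathcal A_\mu\bar K)-\mathcal E(\mathcal A_\mu K)$. The first claim follows from (7) and (8).

For the second claim, track instead the expectation of $-\log\int\prod_i\bar K(O_i|\tilde R\mathbf X_i)\,d\tilde R$. Let $\bar\mu$ be the posterior computed from the other subjects using $\bar K$. One step changes this expectation by

$$\mathbb E\int\mathcal A_\mu(K-\bar K)\,\log\mathcal A_{\bar\mu}\bar K\,d\nu=O\big(\gamma\log(1/\epsilon)\big).$$

The initial value is $n\mathfrak L_n(K)+\mathrm{KL}(P_n\|\bar P_n)$, and the final value is $n\mathfrak L_n(\bar K)$. ∎

**Lemma 3 (CONTINUITY OF THE SURROGATE).** Let $\varphi(q)\le\varphi_0$ and $\eta\in(0,1)$. Let $q^\circ$ be obtained from $q$ by setting its eigenvalues below $\eta$ to zero.

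(i) The rank of $q^\circ$ is at most $4\varphi_0/\eta^2$, and $\|K_q-K_{q^\circ}\|_2\le\sqrt\eta\,\|K\|_2$. The latter bound holds for any square integrable function in place of $K$.

(ii) There is $c=c(\varphi_0,\eta)$ such that, uniformly in $q$ and in the kernels,

$$\|K_q-\bar K_q\|_1\le\|K-\bar K\|_{(c)}+O_{\varphi_0}(\sqrt\eta)+o(1).$$

*Proof.* (i) The rank bound follows from $\varphi(q)\ge\frac14\operatorname{tr}q^2$. Couple the two predictors by projecting $\mathbf U$ onto the range of $q^\circ$. At fixed $(o,\rho)$, expand in Hermite polynomials of $\mathbf G$ in an eigenbasis of $q$.

Conditioning on $\mathbf U$ preserves the orthogonality of the terms. It multiplies the norm of the term with multi-index $a$ by $\prod_iq_i^{a_i/2}$. Every term of $K_q-K_{q^\circ}$ involves an eigenvalue below $\eta$, which proves the bound.

(ii) By (i), it suffices to treat $q^\circ$. Let $V$ be an orthonormal basis of its range, with $j$ columns, and put $u=K-\bar K$. Then

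$$\|u_{q^\circ}\|_1=\mathbb E\int u(o|\mathbf X)\,\chi(o,\rho,V'\mathbf G)\,d\nu,\qquad\chi=\mathbb E[\operatorname{sign}u_{q^\circ}(o)\,|\,\mathbf G,\rho].$$

Given $\mathbf G$, the projected $\mathbf U$ has law $\mathcal N(q^\circ\mathbf G,q^\circ(I-q^\circ))$. The bound on $\varphi(q)$ keeps $\|q\|_{\rm op}$ away from one. Hence $\chi$ is bounded by one and is $O_{\varphi_0}(1)$-Lipschitz in its last argument. We may therefore replace $V'\mathbf G$ by $V'\mathbf X$, at a cost $o(1)$.

Let $\mu$ be uniform on $\{R:\|V'R-V'\|_F\le\eta\}$. The homogeneous space of orthonormal $j$-frames is covered by $(1+2\sqrt j/\eta)^{jp}$ balls of radius $\eta$. Thus $\mathrm{KL}(\mu)\le cp$, with $c$ depending only on $\varphi_0$ and $\eta$.

On the support of $\mu$ we have $\|\chi\circ R-\chi\|_2=O_{\varphi_0}(\eta)$. Consequently,

$$\langle u,\chi\rangle=\int\langle u\circ R,\chi\circ R\rangle\,\mu(dR)\le\|\mathcal A_\mu u\|_1+O_{\varphi_0}(\eta).\qquad∎$$

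## C THE FORMULA FOR FINITELY MANY INDICES

Let $K(o|z,b)$ be a density that does not depend on $p$. Here $z\in\mathbb R^k$, and $b$ labels finitely many equiprobable shells. Assume that $K$ lies between two positive constants and is continuous at almost every $z$. Outcomes are drawn from $K(\cdot|W'\mathbf X,b(\mathbf X))$, where $W$ is a uniform $p\times k$ matrix with orthonormal columns.

For a $k\times k$ matrix $0\preceq q\preceq I$, define

$$h(q)=\mathcal E\big(\mathbb E[K(\cdot|U+N,b)\,|\,U,b]\big),$$

where $U\sim\mathcal N(0,q)$, $N\sim\mathcal N(0,I-q)$ and a uniform $b$ are independent. The function $h$ is continuous. It is nonincreasing in the order $\preceq$, by Jensen's inequality. It is smooth on $0\prec q\prec I$, by differentiation of the Gaussian densities.

**Proposition 3.** For this model, $\mathfrak L_n\to\min_{0\preceq q\prec I_k}\{h(q)+\zeta\varphi(q)\}$.

### C.1 Adding side information

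For $r\succeq0$, reveal $Z_r=\sqrt p\,Wr^{1/2}+\Xi$, where $\Xi$ has independent standard normal entries. For $\alpha=j/p$, put

$$F_p(\alpha,r)=\frac1p\Big[I(W;Z_r)+H(O_1,\dots,O_j\,|\,\mathbf X_1,\dots,\mathbf X_j,Z_r)\Big],$$

and interpolate linearly in $\alpha$. Entropies are relative to $\nu$. Thus $F_p(n/p,0)=(n/p)\mathfrak L_n$.

The slopes in $\alpha$ are the predictive entropies $e_j(r)$ of subject $j+1$, which are bounded. Up to a term independent of $r$, $pF_p$ is the mutual information between $W$ and $Z_r$ given the subjects. By the matrix I-MMSE theorem [21], $F_p$ is concave in $r$ and

$$\nabla_rF_p=\tfrac12\big(I-\mathbb E\,\hat W'\hat W\big),\tag{9}$$

where $\hat W$ is the posterior mean. The functions $F_p$ are thus uniformly Lipschitz. Let $F$ be any locally uniform subsequential limit.

The initial value is $F(0,r)=\frac12\log\det(I+r)$. The upper bound is the Gaussian maximum entropy inequality. For the lower bound, realize $W$ as the polar factor of a standard Gaussian matrix $W_0$, so that $\mathbb E\|W_0-\sqrt pW\|_F^2=O(1)$. Then $I(W;Z_r)\ge I(W_0;Z_r)$. The linear estimator $Z_rr^{1/2}(I+r)^{-1}$ of $W_0$ has average row error covariance $(I+r)^{-1}+o(1)$. The maximum entropy inequality for this error gives the lower bound.

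Define

$$\Psi_q(\alpha,r)=\alpha h(q)+\varphi(q)+\tfrac12\operatorname{tr}r(I-q),\qquad\Psi=\min_{0\preceq q\prec I}\Psi_q.$$

The function $\Psi$ is jointly concave. At $\alpha=0$ the minimizer satisfies $(I-q)^{-1}=I+r$, so $\Psi(0,r)=F(0,r)$. We will show that $F=\Psi$ for $r\succ0$. Continuity at $r=0$ then proves Proposition 3.

### C.2 The equation satisfied by the limit

**Lemma 4.** Let $\alpha>0$ and $r\succ0$. If $F(\alpha,\cdot)$ is differentiable at $r$ with gradient $\frac12(I-q)$, then $\partial_\alpha F(\alpha,r)$ exists and equals $h(q)$.

*Proof.* It suffices to show that $e_j(r)\to h(q)$ along every sequence with $j/p\to\alpha$. By concavity and (9), $\mathbb E\hat W'\hat W\to q$.

We use a localization argument of the kind in [23]. Fix a unit vector $a\in\mathbb R^k$, and reveal in addition the process $\sqrt p\,sWa+B_s$, where $B$ is a Brownian motion. At time $s$, this is equivalent to replacing $r$ by $r+saa'$.

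Let $m_s$ and $\Sigma_s$ be the posterior mean and covariance of $Wa$. Let $p\Phi_s$ be the log marginal likelihood of all observations given the covariates, relative to $\nu$ and to pure noise. The filtering equations [22] give, for a Brownian motion $\tilde B$,

$$dm_s=\sqrt p\,\Sigma_s\,d\tilde B_s,\qquad d\Phi_s=\tfrac12\|m_s\|^2ds+p^{-1/2}m_s'\,d\tilde B_s.\tag{10}$$

Therefore

$$\eta_p(s):=\mathbb E\|m_s-m_0\|^2=\mathbb E\|m_s\|^2-\mathbb E\|m_0\|^2=p\int_0^s\mathbb E\|\Sigma_t\|_F^2\,dt.$$

By (9), concavity and the assumed differentiability, $\lim_{s\to0}\limsup_p\eta_p(s)=0$.

*Posterior fluctuations vanish.* Since $\eta_p(s)\le1$, some $t\le s$ has $\mathbb E\|\Sigma_t\|_F\le(ps)^{-1/2}$. The law of total covariance gives $\mathbb E\|\Sigma_0\|_F\le\mathbb E\|\Sigma_t\|_F+\eta_p(s)$. Hence $\mathbb E\|\Sigma_0\|_F\to0$.

*Fluctuations over the data vanish.* By rotation invariance, the law of $\Phi_s$ given $W$ does not depend on $W$. Given $W$, changing one subject changes $\Phi_s$ by $O(1/p)$, and $\Phi_s$ is $O(p^{-1/2})$-Lipschitz in $(\Xi,B_s)$. The Efron–Stein and Gaussian Poincaré inequalities give $\mathrm{Var}\,\Phi_s=O(1/p)$.

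By (10), $s^{-1}\int_0^s\|m_t\|^2dt$ therefore concentrates. It differs from $\|m_0\|^2$ by at most $2\sqrt{\eta_p(s)}$ in $L^1$. So $\|m_0\|^2=a'\hat W'\hat Wa$ concentrates as well. Polarization gives $\hat W'\hat W\to q$ in probability.

*The predictive density.* Let $W^1,W^2,\dots$ be independent posterior draws. The last two steps imply $(W^i)'W^{l}\to q$ for $i\ne l$. For a new $\mathbf X$, the vectors $(W^i)'\mathbf X$ then converge jointly in law to $U+N^i$, where the $N^i$ are independent copies of $N$. They are asymptotically independent of the shell, because the direction of $\mathbf X$ is independent of its length and $\|\mathbf X\|/\sqrt p\to1$.

For each $o$, all moments of the predictive density thus converge to those of $\mathbb E[K(o|U+N,b)|U,b]$. These densities are bounded, so polynomial approximation of $x\log x$ gives $e_j(r)\to h(q)$. ∎

### C.3 The inequality $F\ge\Psi$

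Suppose that it fails at $(\alpha_0,r_0)$ with $r_0\succ0$. Choose $\delta>0$ such that $F-\Psi+\delta\alpha_0\le-4\delta$ at this point. Since the initial values agree, $|F-\Psi|\le\kappa\alpha$ everywhere, for some constant $\kappa$. We will take $\eta$ small, then $M$ large, and then $\xi\in(0,\delta)$ small.

Work on the domain $[0,\alpha_0]\times\{r\succ0:\operatorname{tr}r\le M\}$. Choose a finite set $\mathcal Q$ with $\min_{q\in\mathcal Q}\Psi_q\le\Psi+\xi/2$ on this domain. For $\beta>2\log|\mathcal Q|/\xi$, put

$$\tilde\Psi=-\frac1\beta\log\sum_{q\in\mathcal Q}e^{-\beta\Psi_q}.$$

Let $\langle\cdot\rangle$ be the corresponding Gibbs average, and let $\bar q=\langle q\rangle$. Then $|\tilde\Psi-\Psi|\le\xi$ and $\langle\Psi_q\rangle\le\Psi+\xi\le\Psi_{\bar q}+\xi$. Since $\varphi$ is convex, it follows that

$$\partial_\alpha\tilde\Psi=\langle h(q)\rangle\le h(\bar q)+\xi/\alpha,\qquad\nabla_r\tilde\Psi=\tfrac12(I-\bar q).\tag{11}$$

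Now minimize

$$F-\tilde\Psi+\delta\alpha+\eta(\operatorname{tr}r-\log\det r).$$

For small $\eta$, its value at $(\alpha_0,r_0)$ is at most $-2\delta$. Everywhere it is at least $-\kappa\alpha-\delta+\eta(\operatorname{tr}r-\log\det r)$. For large $M$, the minimum is therefore attained at a point with $\alpha\ge\delta/\kappa$, $r\succ0$ and $\operatorname{tr}r<M$.

At that point, the concave function $F(\alpha,\cdot)$ is touched from below by a smooth function, so it is differentiable. Its gradient is $\frac12(I-q)$, where

$$q=\bar q+2\eta(I-r^{-1})\preceq\bar q+2\eta I.$$

Divide this matrix inequality by $1+2\eta$. Monotonicity and uniform continuity of $h$ then give $h(q)\ge h(\bar q)-\delta/3$ for small $\eta$.

The left derivative in $\alpha$ at the minimum is nonpositive. By Lemma 4 and (11),

$$0\ge h(q)-\partial_\alpha\tilde\Psi+\delta\ge\tfrac23\delta-\kappa\xi/\delta.$$

This is false for small $\xi$.

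### C.4 The inequality $F\le\Psi$

Fix $\alpha_0>0$ and $r_0\succ0$, and let $q_\star$ minimize $\Psi_q(\alpha_0,r_0)$. Then $q_\star\succ0$. Otherwise, moving by $saa'$ along a null vector $a$ would lower the trace term at first order, change $\varphi$ by $O(s^2)$, and not increase $h$.

Define the characteristic

$$r(\alpha)=r_0-2(\alpha_0-\alpha)\nabla h(q_\star)\succeq r_0,\qquad0\le\alpha\le\alpha_0.$$

Stationarity of $q_\star$ gives $I+r(0)=(I-q_\star)^{-1}$. Hence the affine function $\Psi_{q_\star}$ touches $\Psi$ from above at both $(0,r(0))$ and $(\alpha_0,r_0)$.

Fix $\alpha_1<\alpha_0$. For $\alpha\le\alpha_1$, put $\lambda=1-\alpha/\alpha_0$. For small symmetric $y$, joint concavity of $\Psi$ and smoothness of $\Psi(0,\cdot)$ give

$$\Psi(\alpha,r(\alpha)+y)\ge\lambda\Psi(0,r(0)+y/\lambda)+(1-\lambda)\Psi(\alpha_0,r_0)\ge\Psi_{q_\star}(\alpha,r(\alpha)+y)-\kappa_1\|y\|^2.$$

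Put $D(\alpha,y)=(F-\Psi_{q_\star})(\alpha,r(\alpha)+y)$. This function is Lipschitz and concave in $y$. It satisfies $D(0,y)\le0$, and by C.3 it satisfies $D\ge-\kappa_1\|y\|^2$.

At a point of differentiability, $\nabla_yD=-\frac12(q-q_\star)$, with $q$ as in Lemma 4. Since $h$ is bounded, and smooth near $q_\star$,

$$\partial_\alpha D=h(q)-h(q_\star)-\langle\nabla h(q_\star),q-q_\star\rangle\le\kappa_2\|\nabla_yD\|^2.$$

For a small fixed $s>0$, concavity and the lower bound on $D$ give

$$D-s\|\nabla_yD\|^2\ge D(\alpha,y-s\nabla_yD)\ge-2\kappa_1\|y\|^2-2\kappa_1s^2\|\nabla_yD\|^2.$$

With $4\kappa_1s\le1$, this yields $\|\nabla_yD\|^2\le(2/s)(D+2\kappa_1\|y\|^2)$. Thus

$$\partial_\alpha D\le\kappa_3\big(D+2\kappa_1\|y\|^2\big).$$

By the theorems of Rademacher and Fubini, for almost every small $y$ this holds at almost every $\alpha\le\alpha_1$. Gronwall's inequality gives $D(\alpha_1,y)\le\kappa_4\|y\|^2$. Let $y\to0$ and then $\alpha_1\to\alpha_0$. We obtain $F(\alpha_0,r_0)\le\Psi(\alpha_0,r_0)$, which completes the proof of Proposition 3. ∎

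## D PROOFS OF THE MAIN THEOREMS

### D.1 Proof of Theorem 1

By (7), the minimization of $\mathcal L$ may be restricted to $\varphi(q)\le\varphi_0$, for a constant $\varphi_0$ that depends only on the $L^2$ bound, $\nu$ and $\zeta$. The rank assertion follows from Lemma 3(i), (7) and $\varphi(q^\circ)\le\varphi(q)$.

Consider first a kernel $\bar K$ as in Appendix C. Both sides of the formula are invariant under rotation of the kernel, so we may take the indices to be the first $k$ coordinates. Replacing these coordinates of $\rho\mathbf G/\|\mathbf G\|$ by those of $\mathbf G$ changes $\bar K$ by $o(1)$ in $L^1$. Hence, uniformly in $q$,

$$\mathcal E(\bar K_q)=h(q_{[k]})+o(1),$$

where $q_{[k]}$ is the leading $k\times k$ block of $q$. Eigenvalue interlacing gives $\varphi(q)\ge\varphi(q_{[k]})$, with equality when $q$ vanishes outside that block. Proposition 3 therefore proves the formula for $\bar K$.

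Now let $f_0\in\mathcal F_p$ and fix a small $\epsilon$. Choose $c\ge1/\epsilon$ large enough for Lemma 3(ii) with $\eta=\epsilon^2$. Take $\bar K$ from Proposition 2. By Lemmas 2 and 3 and by (7), replacing $K$ with $\bar K$ changes each side of the formula by $O(\sqrt\epsilon)+o(1)$. Since the list is finite, the formula for $\bar K$ holds uniformly over it. Let $\epsilon\to0$. ∎

### D.2 Proof of Theorem 2

Fix $0<\eta\le P[C=1]/4$. From an outcome $O$, form an auxiliary outcome as follows. Draw $t$ uniformly in $(0,1)$, and report it together with a bit whose success probability is $\frac12+\eta\mathbf 1[T>t]/P[C>t]$. Given $(\mathbf X,t)$, the success probability is $\frac12+\eta S_0(t|\mathbf X)$. Call this kernel $K^*$.

The binary entropy at $\frac12+u$ is $\log2-2u^2+O(u^4)$. If $S$ is a conditional expectation of $S_0$, then $\mathbb E\int S^2=\mathbb E\int S_0^2-\mathrm{IBS}(S)$. The corresponding predictive entropy of the auxiliary outcome is therefore

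$$e_0+2\eta^2\,\mathrm{IBS}(S)+O(\eta^4),\qquad e_0=\log2-2\eta^2\,\mathbb E\int_0^1 S_0^2\,dt.\tag{12}$$

In particular, $\mathcal E(K_q^*)=e_0+2\eta^2\mathcal B(q)+O(\eta^4)$.

Let $H_{n,n'}$ be the entropy, given the covariates, of $n$ ordinary outcomes and $n'=\lfloor\delta n\rfloor$ auxiliary outcomes from further subjects. We claim that

$$H_{n,n'}/n=\min_q\{\mathcal L(q)+\delta\,\mathcal E(K^*_q)\}+o(1).\tag{13}$$

To see this, consider the kernel that reports an auxiliary outcome with probability $\delta/(1+\delta)$ and an ordinary outcome otherwise. Include these probabilities in the reference measure. This fixed randomization contracts $\|\cdot\|_{(c)}$, preserves boundedness in $L^2$, and sends the list of Proposition 2 to kernels covered by Appendix C. The proof in D.1 therefore applies to it, with $n+n'$ subjects. The number of auxiliary outcomes differs from $n'$ by $O(\sqrt n)$ in mean, and each subject contributes $O(1)$ to the entropy. This proves (13).

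By the chain rule, $(H_{n,n'}-H_{n,0})/n'$ is an average of expressions (12). In each of them, $S$ is the posterior mean given $n$ ordinary outcomes and fewer than $n'$ auxiliary ones. Auxiliary outcomes are randomized functions of ordinary ones, so

$$\mathrm{IBS}^\star_{n+n'}\le\mathrm{IBS}(S)\le\mathrm{IBS}_n^\star.$$

Put $d_\delta=\delta^{-1}\big(\min\{\mathcal L+\delta\,\mathcal E(K^*_q)\}-\min\mathcal L\big)$. We obtain

$$\mathrm{IBS}^\star_{n+n'}-O(\eta^2)-o(1)\le\frac{d_\delta-e_0}{2\eta^2}\le\mathrm{IBS}^\star_n+O(\eta^2)+o(1).\tag{14}$$

*Left inequality of (5).* If $\mathcal L(q)\le\min\mathcal L+\delta^2$, then $d_\delta\le\delta+\mathcal E(K^*_q)$. Hence

$$\mathrm{IBS}^\star_{n+n'}\le\mathcal B(q)+\frac{\delta}{2\eta^2}+O(\eta^2)+o(1).$$

Take $\eta=\delta^{1/4}P[C=1]/4$.

*Right inequality of (5).* Apply (14) with $\delta^2$ in place of $\delta$, and let $q$ minimize $\mathcal L+\delta^2\mathcal E(K^*_q)$. Since $0\le\mathcal E(K_q^*)\le\log2$, we have $\mathcal L(q)\le\min\mathcal L+\delta^2$. Also $d_{\delta^2}\ge\mathcal E(K_q^*)$. Therefore

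$$\mathcal B_\delta\le\mathcal B(q)\le\mathrm{IBS}^\star_n+O(\eta^2)+o(1).$$

Let $\eta\to0$.

*The last assertion.* Letting $\delta\to0$ in the right inequality gives $\liminf\mathrm{IBS}^\star_n\ge b$. For the upper bound, apply the left inequality at sample size $\lfloor n/(1+\delta)\rfloor$. A minimizer at ratio $(1+\delta)\zeta$ has bounded $\varphi$, so it minimizes $\mathcal L$ within $O(\delta)$. Letting $\delta\to0$ gives $\limsup\mathrm{IBS}_n^\star\le b$. ∎

### D.3 Proof of Theorem 3

Let $\hat P_n$ be the marginal law of the data under the prior of Section 3. Fix a small $\epsilon$, and take $\bar K$ from Proposition 2 with $c=1/\epsilon$.

On a small neighbourhood of its parameter $\boldsymbol\omega$, the log-likelihood of each subject changes by at most $\epsilon$. Since the list is finite, this neighbourhood has prior mass at least some $w>0$, independent of $p$ and $f_0$. Thus $\hat P_n\ge we^{-\epsilon n}\bar P_n$, and Lemma 2 gives

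$$n^{-1}\mathrm{KL}(P_n\|\hat P_n)\le O\big(\sqrt\epsilon+\epsilon\log(1/\epsilon)\big)+n^{-1}\log(1/w).$$

As $\epsilon$ is arbitrary, $\mathrm{KL}(P_n\|\hat P_n)=o(n)$ uniformly over $\mathcal F_p$.

We finish with the averaging argument of [24]. Let $\pi_i$ and $\hat\pi_i$ be the predictive densities of the oracle and of our rule after $i$ subjects. The chain rule gives

$$\sum_{i<n}\mathbb E\,\mathrm{KL}(\pi_i\|\hat\pi_i)=o(n).$$

Let $S_i$ be the oracle's posterior mean survival curve. The two densities give the event $\{T>t\}$ the probabilities $P[C>t]S_i(t|\mathbf X)$ and $P[C>t]\hat S_i(t|\mathbf X)$. Since $P[C>t]\ge P[C=1]>0$ for $t<1$, Pinsker's inequality yields

$$\sum_{i<n}\mathbb E\int_0^1(\hat S_i-S_i)^2dt=o(n).$$

The rule is equivariant, so its score at $f_0$ equals its Haar average. By convexity, $\mathrm{IBS}(\hat S^\delta)$ is at most the average of $\mathrm{IBS}(\hat S_i)$ over $\lfloor(1-\delta)n\rfloor\le i<n$. By the last display, this differs by $o(1)$ from the average of $\mathrm{IBS}_i^\star$. Finally, $\mathrm{IBS}_i^\star$ is nonincreasing in $i$. ∎
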